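\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\0}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
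\newcommand{\Gbar}{\bar{\boldsymbol{\Gamma}}}
\newcommand{\Obar}{\bar{\boldsymbol{\Omega}}}
\newcommand{\SUN}{\mathcal{SUN}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}

\title{\bf A short proof of the permutation characterization for unified skew-normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Wang, Arellano-Valle, Azzalini and Genton characterized permutations as the linear transformations of the latent variables that preserve unified skew-normal distributions. We give a short proof, in all dimensions, by taking a limit in the moment generating function. It needs no auxiliary lemmas and no theory of non-negative matrices. The characterization holds for the family, but it can fail for an individual member; as a complement, we determine exactly the members for which it holds.
\end{abstract}

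\noindent\emph{Keywords:} Latent variable, Moment generating function, Non-identifiability, Permutation, Unified skew-normal distribution.

\section{The Unified Skew-Normal Distribution and Its Latent Variables}

\subsection{Background and earlier work}

The multivariate skew-normal distribution of \citet{AD96} arises when a normal vector is observed only if a correlated latent variable is positive. Several extensions use $m$ latent variables in place of one. \citet{AA06} brought them together in the unified skew-normal (SUN) family, where the latent variances are fixed at $1$ to remove a redundancy of scale.

\citet{W23} pointed out that the order of the latent variables is still redundant. Their main result, Proposition~3, says that a linear transformation of the latent vector preserves the SUN distribution if and only if it is a permutation. They obtain the `if' part by comparing densities. The `only if' part rests on a lemma about distribution functions, which rests on a lemma about order-preserving linear maps. The latter invokes the theorem that a non-negative matrix with non-negative inverse is a positive diagonal matrix times a permutation matrix \citep{DM72,DR14}. The `if' part is restated for the unified skew-$t$ family by \citet[Section~6]{SUT}. We know of no other proof of the `only if' part.

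\subsection{Basic facts about the SUN and the aim of this note}

Inequalities between vectors are meant component-wise. We write $\Phi_m(\cdot\,;\boldsymbol{\Sigma})$ for the $\mathcal{N}_m(\0,\boldsymbol{\Sigma})$ distribution function, and $\phi$ and $\Phi$ for the $\mathcal{N}(0,1)$ density and distribution function. Let
\[
 \bU=\begin{pmatrix}\bU_0\\ \bU_1\end{pmatrix}\sim\mathcal{N}_{m+d}(\0,\Obar^*),
 \qquad
 \Obar^*=\begin{pmatrix}\Gbar&\bDelta\T\\ \bDelta&\Obar\end{pmatrix},
\]
where $\Obar^*$ is a positive definite correlation matrix, and let $\bZ=(\bU_1\mid\bU_0+\btau>\0)$ with $\btau\in\R^m$. For $\bxi\in\R^d$ and a positive diagonal matrix $\bomega$, the law of $\bxi+\bomega\bZ$ is denoted $\SUN_{d,m}(\bxi,\bOmega,\bDelta,\btau,\Gbar)$, where $\bOmega=\bomega\Obar\bomega$.

The one property we need is the moment generating function \citep{AA06},
\begin{equation}
 \mathrm{E}\exp(\bt\T\bZ)=\exp(\tfrac12\bt\T\Obar\bt)\,
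 \frac{\Phi_m(\btau+\bDelta\T\bt;\Gbar)}{\Phi_m(\btau;\Gbar)},\qquad \bt\in\R^d.
 \label{mgf}
\end{equation}
To verify it, multiply the density of $\bU$ by $\exp(\bt\T\bu_1-\frac12\bt\T\Obar\bt)$. This gives a normal density with the same covariance matrix, under which $\bU_0$ has mean $\bDelta\T\bt$, so the event $\bU_0+\btau>\0$ has probability $\Phi_m(\btau+\bDelta\T\bt;\Gbar)$.

For an $m\times m$ matrix $\bP$, put $\bDelta_\bP=\bDelta\bP\T$, $\btau_\bP=\bP\btau$ and $\Gbar_\bP=\bP\Gbar\bP\T$. These are valid SUN parameters exactly when $\bP$ is non-singular and $\Gbar_\bP$ has unit diagonal; we then call $\bP$ \emph{admissible}. They describe the selection $\bZ_\bP=(\bU_1\mid\bP(\bU_0+\btau)>\0)$. The problem is to find the admissible $\bP$ for which
\begin{equation}
 \SUN_{d,m}(\bxi,\bOmega,\bDelta,\btau,\Gbar)\equiv
 \SUN_{d,m}(\bxi,\bOmega,\bDelta_\bP,\btau_\bP,\Gbar_\bP).
 \label{same}
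\end{equation}

The statement in \citet{W23} does not specify how the parameters are quantified. Its `only if' part cannot hold at each parameter value separately: when $\bDelta=\0$, both sides of (\ref{same}) are $\mathcal{N}_d(\bxi,\bOmega)$ for every admissible $\bP$. It does hold as a description of the transformations that preserve the distribution whatever the parameter values, and Section~\ref{main} gives a short proof of this in which only $\bDelta$ has to vary. The same proof covers each single parameter value with $\mathrm{rank}(\bDelta)=m$. Section~\ref{further}, which is not needed for that proof, settles all the remaining single values.

\section{Characterization of Permutations of the Latent Variables}
\label{main}

Let $\be_1,\dots,\be_m$ be the standard basis of $\R^m$, and let $\mathcal{P}(m)$ be the set of permutation matrices, those whose rows are $\be_1\T,\dots,\be_m\T$ in some order.\footnote{This is the first definition in \citet{W23}. Their alternative description, as the orthogonal matrices fixing the vector of ones $\mathbf{1}_m$, gives a larger set when $m\ge3$: it includes $(2/m)\mathbf{1}_m\mathbf{1}_m\T-\bI_m$.} Below, `all $\bDelta$' means all $\bDelta$ for which $\Obar^*$ is positive definite.

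\begin{proposition}
\label{prop-main}
Fix $d,m\ge1$ and $\bxi,\bOmega,\btau,\Gbar$, and let $\bP=(p_{kj})$ be admissible. Then (\ref{same}) holds for all $\bDelta$ if and only if $\bP\in\mathcal{P}(m)$. For the `only if' part, it also suffices that (\ref{same}) hold for one $\bDelta$ of rank $m$.
\end{proposition}

\begin{proof}
If $\bP\in\mathcal{P}(m)$, then $\bP(\bU_0+\btau)>\0$ and $\bU_0+\btau>\0$ are the same event, so (\ref{same}) holds.

Conversely, (\ref{same}) and (\ref{mgf}) give
\begin{equation}
 \Phi_m(\bx;\Gbar)=c\,\Phi_m(\bP\bx;\Gbar_\bP),
 \qquad c=\frac{\Phi_m(\btau;\Gbar)}{\Phi_m(\btau_\bP;\Gbar_\bP)},
 \label{key}
\end{equation}
at every point $\bx=\btau+\bDelta\T\bt$. Every $\bx\in\R^m$ has this form. This is clear if $\bDelta$ has rank $m$; if $\bDelta$ is free, take $\bDelta=\varepsilon\bu(\bx-\btau)\T$ and $\bt=\bu/\varepsilon$, with $\bu\in\R^d$ a unit vector and $\varepsilon>0$ so small that $\Obar^*$ is positive definite. As $\bP$ is non-singular, taking suprema over $\bx$ shows that $c=1$.

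Now fix $i$, set $x_i=1$ and $x_j=s^j$ for $j\ne i$, and let $s\to\infty$. The left side of (\ref{key}) tends to $\Phi(1)$. On the right side, the polynomial
\[
 (\bP\bx)_k=p_{ki}+\sum_{j\ne i}p_{kj}s^j
\]
tends to $\pm\infty$, unless row $k$ of $\bP$ is a multiple $\lambda\be_i\T$, in which case it is the constant $\lambda$. A non-singular matrix has at most one such row. Since $\Gbar_\bP$ has unit diagonal, the right side therefore tends to $0$, $1$ or $\Phi(\lambda)$, the last being possible only if that row exists. But $0<\Phi(1)<1$, so the row exists and $\lambda=1$. Thus every $\be_i\T$ is a row of $\bP$, that is, $\bP\in\mathcal{P}(m)$.
\end{proof}

The non-identifiability found by \citet{W23} follows at once.

\begin{corollary}
For $m>1$, the parameters of a SUN distribution are not identifiable.
\end{corollary}

\begin{proof}
Take $\tau_1\ne\tau_2$ and let $\bP$ exchange the first two coordinates. Then (\ref{same}) holds and $\btau_\bP\ne\btau$.
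\end{proof}

\section{Further Results at a Single Parameter Value}
\label{further}

Now fix all the parameters, including $\bDelta$, and write $\bX=\bU_0+\btau$. We show that permutations are the only admissible solutions of (\ref{same}) if and only if both of the following conditions hold:
\begin{itemize}
\item[(C1)] no vector $\ba\ne\0$ satisfies $\bDelta\ba=\0$ and $\ba\T\btau=0$;
\item[(C2)] no component of $\bU_0$ is independent of the remaining $m+d-1$ components of $\bU$.
\end{itemize}

\subsection{Parameter values at which the characterization fails}

Two familiar devices are used here. One is that of redundant latent variables; see \citet[Section~4]{SUT} and \citet[Lemma~5]{KDG}. The other is conditioning on the order of exchangeable variables, as in work relating order statistics to skew distributions; see, for instance, \citet{JB10}.

\begin{proposition}
If (C1) or (C2) fails, then (\ref{same}) holds for some admissible $\bP\notin\mathcal{P}(m)$.
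\end{proposition}

\begin{proof}
If (C2) fails at component $i$, then replacing the constraint $X_i>0$ by $X_i<0$ does not affect the conditional law of $\bU_1$. Take $\bP=\bI_m-2\be_i\be_i\T$.

If (C1) fails, scale $\ba$ so that $\ba\T\Gbar\ba=1$ and let $\bQ=\bI_m-2\Gbar\ba\ba\T$. Multiplying out gives $\bQ\Gbar\bQ\T=\Gbar$, $\bDelta\bQ\T=\bDelta$ and $\bQ\btau=\btau$. Hence $\bP=\bQ$ will do, unless $\bQ$ is a permutation matrix. In that case $\bQ$, which fixes a hyperplane pointwise, is a transposition, say of $i$ and $j$. Exchanging $X_i$ and $X_j$ then preserves the law of $(\bX,\bU_1)$, so $(\bU_1\mid\bX>\0)$ has the same law as $(\bU_1\mid\bX>\0,\,X_i>X_j)$. The latter event is $\bP\bX>\0$, where $\bP$ is $\bI_m$ with row $i$ replaced by $(\be_i-\be_j)\T/\{\mathrm{Var}(X_i-X_j)\}^{1/2}$. This matrix is admissible and has a negative entry.
\end{proof}

The reflection $\bQ$ leaves the parameters unchanged, but the last construction need not. For example, take $d=1$, $m=2$, $\btau=\0$ and $0<\delta<1/\sqrt2$. Then $\bDelta=(\delta,\delta)$ with latent correlation $0$ gives the same distribution as $\bDelta=(0,\delta)$ with latent correlation $-1/\sqrt2$.

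\subsection{Parameter values at which the characterization holds}

Condition (C1) forces $\mathrm{rank}(\bDelta)\ge m-1$, so Proposition~\ref{prop-main} leaves only one case open. We treat it through the additive representation of the SUN \citep{AA06}, derived below in the form required.

\begin{proposition}
Under (C1) and (C2), an admissible $\bP$ satisfies (\ref{same}) if and only if $\bP\in\mathcal{P}(m)$.
\end{proposition}

\begin{proof}
It remains to prove the `only if' part when $\mathrm{rank}(\bDelta)=m-1$. Choose $\ba$ with $\bDelta\ba=\0$ and $\ba\T\Gbar\ba=1$. Put $\bb=\Gbar\ba$, $H=\{\br\in\R^m:\ba\T\br=0\}$ and $\mu=\ba\T\btau$. By (C1), $\mu\ne0$.

First, we reduce the problem to intervals of the real line. Write $\bX=\bR+T\bb$, where $T=\ba\T\bX\sim\mathcal{N}(\mu,1)$. Then $\bR$ is independent of $T$ and has a positive density on $H$. The normal vector $\bV=\bU_1-\bDelta\Gbar^{-1}\bU_0$ is independent of $\bX$, and
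\[
 \bU_1=\bDelta\Gbar^{-1}(\bR-\btau)+\bV.
\]
The characteristic function of $\bV$ has no zeros, and $\bDelta\Gbar^{-1}$ is injective on $H$ because its kernel is spanned by $\bb\notin H$. Hence (\ref{same}) implies that $\bR$ has the same law given $\bX>\0$ as given $\bP\bX>\0$. In terms of the open intervals
\[
 I(\br)=\{t:\br+t\bb>\0\},\qquad J(\br)=\{t:\bP(\br+t\bb)>\0\},
\]
which may be empty or unbounded, this says that $\Pr\{T\in I(\br)\}=c\Pr\{T\in J(\br)\}$ for almost every $\br\in H$, with $c>0$ as defined in (\ref{key}). For $s>0$ we have $I(s\br)=sI(\br)$ and $J(s\br)=sJ(\br)$. So, for almost every $\br$,
\begin{equation}
 \Pr\{T\in sI(\br)\}=c\,\Pr\{T\in sJ(\br)\}
 \label{fibre}
\end{equation}
for all rational $s>0$, and then for all $s>0$ by continuity. Call such an $\br$ \emph{good}.

Differentiate the two probabilities in (\ref{fibre}) with respect to $s$. Each finite endpoint $w$ of a non-empty interval contributes $w\phi(sw-\mu)$ if it is an upper endpoint, and $-w\phi(sw-\mu)$ if it is a lower one. Because $\mu\ne0$, the ratio of the functions $\phi(sw-\mu)$ for two distinct values of $w$ tends to $0$ or $\infty$ as $s\to\infty$, so these functions are linearly independent. Comparing coefficients for a good $\br$, we find that if either interval has a finite non-zero endpoint, then the other has the same endpoint on the same side, and $c=1$.

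Second, we show that such an endpoint occurs. There is an index $i$ such that $b_i\ne0$ and $\ba$ is not a multiple of $\be_i$. Otherwise $\ba$ and $\bb$ would be multiples of the same $\be_i$, giving $\bDelta\be_i=\0$ and $\Gbar\be_i=\be_i$, contrary to (C2). For this $i$, the points $\bx$ with $x_i=0$, $x_j>0$ for $j\ne i$, and $\ba\T\bx\ne0$ form a non-empty open subset of the hyperplane $x_i=0$. As $b_i\ne0$, the map $\bx\mapsto\br=\bx-(\ba\T\bx)\bb$ is a linear bijection of that hyperplane onto $H$, so one of these points gives a good $\br$. The interval $I(\br)$ is then non-empty and has the non-zero endpoint $\ba\T\bx$. Therefore $c=1$.

Finally, let $\br$ be any good point, so that $T$ falls in $I(\br)$ and in $J(\br)$ with equal probability. If either interval has a finite non-zero endpoint, they share it on the same side; they are then nested, and hence equal. If not, each is one of $\emptyset$, $(-\infty,0)$, $(0,\infty)$ and $\R$. These four sets have different probabilities because $\mu\ne0$, so again $I(\br)=J(\br)$. By Fubini's theorem, the cones $\{\bx:\bx>\0\}$ and $\{\bx:\bP\bx>\0\}$ differ by a null set. Thus, for every $\bx\in\R^m$,
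\[
 \Phi_m(\bx;\Gbar)=\Pr(\bx-\bU_0>\0)=\Pr\{\bP(\bx-\bU_0)>\0\}=\Phi_m(\bP\bx;\Gbar_\bP),
\]
and the last paragraph of the proof of Proposition~\ref{prop-main} gives $\bP\in\mathcal{P}(m)$.
\end{proof}

\section{Discussion}

The proof in Section~\ref{main} has two points in common with \citet{W23}. The remark that a permutation leaves the selection event unchanged appears in their Section~3.4 on selection distributions, and (\ref{key}) with $c=1$ is the Gaussian case of the identity in their Lemma~2.

The saving lies in how that identity is solved. Their argument passes from distribution functions to order relations, then to the signs of the entries of $\bP$ and $\bP^{-1}$, then to a matrix factorization, and lastly removes a diagonal factor. Here we compute a univariate margin, using the familiar substitution $x_j=s^j$ to prevent cancellation. This one limit fixes the zero pattern, the sign and the scale of a row of $\bP$ together. In addition, (\ref{mgf}) supplies the passage from equality of two distributions on $\R^d$ to an identity on all of $\R^m$. That passage is left implicit in the original argument, and it is the step that can fail at a single parameter value.

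Like the original result, ours concerns parameter sets related by a linear transformation of the latent vector. It makes no claim about other ways in which two SUN distributions might coincide.

\end{document}
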